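# Critical exponents for the penalty update in progressive hedging for stochastic integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The FPPH variant of progressive hedging raises the penalty of each scenario at a rate proportional to its distance from consensus. We ask whether this feedback helps the scenarios to agree, and find that it can stabilise their disagreement. We consider bounded two-stage stochastic mixed-integer programs with relatively complete recourse, frozen multipliers and a Euclidean quadratic penalty. The penalties grow at an average rate $\alpha\in(0,1]$, shared in proportion to the $\theta$-th powers of the distances; FPPH has $\theta=1$. Each iterate is perturbed by an arbitrarily small multiple of the sum of its step length and the reciprocal total penalty. We prove that uniformly random perturbations give integer consensus almost surely, for every instance and starting state, if and only if $\theta$ is at most a critical exponent. This exponent is $1$ for a pure integer first stage, $(1+\alpha)/(2+\alpha)$ for continuous recourse, and $\alpha/(2+\alpha)$ in general. Above it, some instance has an open set of starting states from which no sufficiently small perturbation of this kind produces consensus. We also give an instance with one binary variable on which the unperturbed Penalty Only variant of FPPH, with its published initialisation, never reaches consensus.

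**Keywords** Stochastic mixed-integer programming · Progressive hedging · Adaptive penalties · Gauss–Seidel methods · Finite termination

**Mathematics Subject Classification** 90C15 · 90C11 · 65K05

## 1 Introduction

Scenario decomposition treats a stochastic mixed-integer program (SMIP) by giving each scenario its own copy of the first-stage decision and then pressing the copies to agree. Progressive hedging (PH) [1] does so with multipliers and a quadratic penalty. With integer variables it is a successful heuristic [2], but the copies need not agree in the end. Guarantees are available if one seeks only a dual bound [3], or adds branching or cuts [4, 5]. For alternating methods that rely on growing penalties, the theory describes limit points as partial minima, which may be infeasible [6, 7]. For the related feasibility pump, randomisation has been proved to give termination on separable subset-sum instances [8].

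The closest work to ours is that of Christiansen, Dandurand, Eberhard and Oliveira [9], who introduce the variant FPPH. Assuming that the normalised penalties converge suitably, they prove that its limit points are stationary. Their Example 2 exhibits a possible limit without consensus. They regard such limits as unstable and suggest leaving them by a small perturbation. Their implementation has a further feature, intended to promote agreement: the further a scenario lies from the consensus point, the faster its penalty grows [9, Sect. 6.1.3].

We ask how strong this feedback may be if small perturbations are to guarantee agreement. To measure its strength, we replace the distances in the update by their $\theta$-th powers. The answer depends on where the integer variables occur. Under the assumptions of Sect. 2, with average growth rate $\alpha\in(0,1]$, the largest safe exponent is as follows.

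| Instances | Critical exponent | Value at $\alpha=0.1$, as used in [9] |
|---|---|---|
| Pure integer first stage | $1$ | $1$ |
| Continuous recourse | $(1+\alpha)/(2+\alpha)$ | $11/21$ |
| General | $\alpha/(2+\alpha)$ | $1/21$ |

At or below the critical exponent, the randomly perturbed algorithm stops almost surely (Theorem 7). This requires no nondegeneracy of the data and no hypothesis on the iterates. Above it, there are instances and open sets of starting states for which the algorithm never stops, either unperturbed or under any sufficiently small perturbation of the same form (Theorem 10). The published choice $\theta=1$ is therefore exactly critical for a pure integer first stage, and too large in the other two classes. These results concern termination only, not solution quality or running time.

The mechanism is a competition between two rates. Scenarios can disagree only while the consensus point is almost equidistant from their solutions, and the permitted error shrinks by the factor $1+\alpha$ per iteration. But reweighting by distances is a damped form of Lawson's algorithm for minimax approximation [10, 11], which drives a weighted average towards exactly such an equidistant point. Continuous first-stage variables speed this up, much as momentum does in Polyak's method [12]. Integer recourse removes the convexity that limits this momentum.

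We borrow several ideas. That random perturbations select attractors and avoid unstable points goes back to [13, 14]. Our Lyapunov functions are in the spirit of Zames–Falb multipliers [15] and their use in optimisation [16]. Constructing convex functions on which a momentum method cycles follows [16] and, in particular, the roots-of-unity cycles of [17].

Section 2 states the algorithm. Section 3 derives the rescaled dynamics near a disagreement, and Sect. 4 shows when these dynamics cannot confine an orbit. Section 5 proves the two theorems. Section 6 gives small examples with the parameters of [9], and Sect. 7 concludes.

## 2 Basic concepts and the perturbed algorithm

Let $S$ be a set of $N$ scenarios with probabilities $p_s$. The first-stage decision $x=(x_{\mathcal I},x_{\mathcal R})\in\mathbb R^n$ has an integer and a real part, and lies in a set $X$. Scenario $s$ requires $(x,y_s)\in K_s$. All these sets are described by linear and integrality constraints.

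**Assumption 1** The sets $K_s$ are nonempty and bounded, and each projects onto $X$ (relatively complete recourse). The multipliers $\lambda_s$ are fixed. The parameters satisfy $0<\alpha\le1$ and $\theta\ge0$.

This assumption holds throughout, and we put $\beta:=1+\alpha$. In FPPH the multipliers are indeed frozen once the penalties start to grow. The scenario costs are

$$\phi_s(x):=\min\{p_s(c^\top x+d_s^\top y)+\lambda_s^\top x \mid (x,y)\in K_s\}. \tag{1}$$

Fixing $x_{\mathcal I}$ divides $X$ into finitely many polytopes, its *cross-sections*. By parametric linear programming,

$$\phi_s=\min_{i\in I_s}(\ell_i+\delta_{P_i}), \tag{2}$$

where $I_s$ is finite, $\ell_i$ is affine, and $\delta_{P_i}$ is the indicator function of a polytope $P_i\subseteq X$. We call $(P_i,\ell_i)$ a *piece*. It is *active* at $x$ if $x\in P_i$ and $\ell_i(x)=\phi_s(x)$. If the recourse is continuous, then $\phi_s$ is convex on each cross-section.

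A *state* is a pair $(z,\rho)\in\mathbb R^n\times\mathbb R^N_{>0}$. Its total penalty is $R:=\sum_s\rho_s$ and its weights are $\pi:=\rho/R$.

---

**Algorithm 1** Penalty phase of FPPH with exponent $\theta$ and perturbation level $\varepsilon\ge0$

Given $(z^0,\rho^0)$, for $k=0,1,\dots$:

1. For each $s$, choose $x_s^k\in\operatorname{argmin}_x\ \phi_s(x)+\frac12\rho_s^k\|x-z^k\|^2$.
2. Stop if all the $x_s^k$ have the same integer part.
3. Put $\hat z^k:=\sum_s\pi_s^kx_s^k$ and $D_s^k:=\|x_s^k-\hat z^k\|$. With the convention $0^0=1$, put
$$\hat\rho_s^k:=g_s^k\rho_s^k,\qquad g_s^k:=1+\alpha N\frac{(D_s^k)^\theta}{\sum_t(D_t^k)^\theta}. \tag{3}$$
4. Take $\xi^k=(\xi_0^k,(\xi_s^k)_{s\in S})\in[-1,1]^n\times[-1,1]^N$ and put
$$(z^{k+1},\log\rho^{k+1}):=(\hat z^k,\log\hat\rho^k)+\varepsilon\sigma_k\xi^k,\qquad \sigma_k:=\min\{1,\ \|\hat z^k-z^k\|+1/R^k\}. \tag{4}$$

---

For $\theta=1$ and $\varepsilon=0$ this is the penalty phase of [9, Algorithm 3], with equal coordinate weights in the penalty function and no iteration limit. At termination $\hat z^k\in X$, so $\hat z^k$ extends to a feasible solution of the SMIP.

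Let $d_X$ denote the distance to $X$, and let $\Gamma$ bound the oscillation of every $\phi_s$ on $X$. Comparing $x_s^k$ with a nearest point of $X$ gives

$$d_X(z^k)^2\le\|x_s^k-z^k\|^2\le d_X(z^k)^2+2\Gamma/\rho_s^k. \tag{5}$$

**Remark 1** The costs act on the scale $1/\rho_s$. A random displacement of $z$ that is much larger overrides them and forces agreement with high probability, whatever the penalty rule; see (16). Stability is therefore a question about perturbations that shrink with the algorithm's own scales. Rule (4) allows a small relative error in the step and a small error on the scale $1/R$.

Let $\mathcal C_1$ be the class of instances with a pure integer first stage, $\mathcal C_2$ the class with continuous recourse, and $\mathcal C_3$ the class of all instances. Put

$$\theta_1:=1,\qquad\theta_2:=\frac{1+\alpha}{2+\alpha},\qquad\theta_3:=\frac{\alpha}{2+\alpha}. \tag{6}$$

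## 3 Properties of deadlocks

**Definition 1** A *deadlock* is a triple $(\bar z,\bar\pi,a)$ with the following properties:

1. $r:=d_X(\bar z)>0$, and $\bar\pi$ is a strictly positive probability vector.
2. Each $\bar x_s:=\bar z+a_s$ is a nearest point of $X$ to $\bar z$.
3. $\sum_s\bar\pi_sa_s=0$.

A cross-section has only one point nearest to $\bar z$, so the $\bar x_s$ do not all have the same integer part.

**Lemma 2** *Only finitely many tuples $a$ occur in the deadlocks of an instance.*

**Proof** Take two deadlocks such that, for each $s$, the points $\bar x_s$ and $\bar x_s'$ lie in the same cross-section. Then $\langle a_s,\bar x_s'-\bar x_s\rangle\ge0$. Since $\sum_s\bar\pi_sa_s=0$, it follows that $\sum_s\bar\pi_s\langle a_s,a_s'-a_s\rangle\ge0$. Hence
$$r'^2\ge r^2+\sum_s\bar\pi_s\|a_s'-a_s\|^2.$$
By symmetry $r\ge r'$, so $a=a'$. There are only finitely many assignments of cross-sections to scenarios. □

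Fix a deadlock and put
$$M:=r^{-2}\sum_s\bar\pi_sa_sa_s^\top,\qquad G:=\alpha\theta M,\qquad W:=\operatorname{span}\{a_s\}=\operatorname{range}M.$$
The matrix $M$ is positive semidefinite with trace one. The *rescaled coordinates* of a state are

$$q:=R(z-\bar z)/\beta\in\mathbb R^n,\qquad m:=\sum_s\rho_sa_s\in W. \tag{7}$$

For $Y\perp a_s$, let $\psi_s(Y)$ be the directional derivative of $\phi_s$ at $\bar x_s$. This is the least value of $\langle\nabla\ell_i,Y\rangle$ over the active pieces whose tangent cone at $\bar x_s$ contains $Y$, and is $+\infty$ if there are none. For all other $Y$ put $\psi_s(Y):=+\infty$.

**Definition 2** The *rescaled map* of the deadlock is the set-valued map $F$ given by

$$Y_s(q):=\operatorname{argmin}_Y\ \psi_s(Y)+\tfrac12\bar\pi_s\|Y-\beta q\|^2, \tag{8}$$

$$F(q,m):=\Big\{(q^+,\ \beta m-Gq^+)\ \Big|\ q^+\in m+\sum_s\bar\pi_sY_s(q)\Big\}. \tag{9}$$

**Lemma 3** *Consider any sequence of states with $R^j\to\infty$, $\pi^j\to\bar\pi$ and $(q^j,m^j)\to(q,m)$. Suppose that each minimiser $x_s^j$ lies in the cross-section of $\bar x_s$. Then*
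$$\|\hat z^j-z^j\|=O(1/R^j),\qquad g_s^j=\beta+O(1/R^j).$$
*The rescaled coordinates of $(\hat z^j,\hat\rho^j)$ are bounded, and all their accumulation points lie in $F(q,m)$.*

**Proof** By (5), $\|x_s^j-\bar z\|\to r$, so $x_s^j\to\bar x_s$. After splitting the sequence into finitely many subsequences, we may assume that one piece $i$ is active at every $x_s^j$. Then $\bar x_s$ is the projection of $\bar z$ onto $P_i$, and $x_s^j$ is the projection of $z^j-\nabla\ell_i/\rho_s^j$. Thus $Y_s^j:=R^j(x_s^j-\bar x_s)$ is bounded and $\langle a_s,Y_s^j\rangle\ge0$.

Let $Y\in\operatorname{dom}\psi_s$. For large $j$, compare $x_s^j$ with $\bar x_s+Y/R^j$ in Step 1 and multiply by $R^j$. This gives

$$\begin{aligned}
&R^j\big[\ell_i(\bar x_s)-\phi_s(\bar x_s)\big]+R^j\pi_s^j\langle a_s,Y_s^j\rangle+\langle\nabla\ell_i,Y_s^j\rangle+\tfrac12\pi_s^j\|Y_s^j-\beta q^j\|^2\\
&\qquad\le\psi_s(Y)+\tfrac12\pi_s^j\|Y-\beta q^j\|^2 .
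\end{aligned}$$

The first two terms are nonnegative. Taking $Y=0$ shows that piece $i$ is active at $\bar x_s$ and that $\langle a_s,Y_s^j\rangle\to0$. Dropping these two terms then shows that every accumulation point of $Y_s^j$ lies in $Y_s(q)$.

Put $w^j:=R^j(\hat z^j-\bar z)=m^j+\sum_s\pi_s^jY_s^j$, which is bounded. Then
$$D_s^j=r-\frac{\langle a_s,w^j\rangle}{rR^j}+o(1/R^j),\qquad g_s^j=\beta-\frac{\alpha\theta\,\langle a_s-N^{-1}\sum_ta_t,\ w^j\rangle}{r^2R^j}+o(1/R^j).$$
Since $\sum_s\pi_s^ja_s\to0$, the rescaled coordinates of $(\hat z^j,\hat\rho^j)$ are $(w^j,\ \beta m^j-Gw^j)+o(1)$. □

## 4 The theory of traps

We now study systems of the form (9) abstractly. Let $V$ be a Euclidean space and $H:V\to\mathbb R$ a convex function. Let $M\neq0$ be symmetric with $0\preceq M\preceq I$, and put $W:=\operatorname{range}M$ and $G:=\alpha\theta M$.

**Definition 3** A *successor* of $(q,m)\in V\times W$ is a pair $(q^+,m^+)$ with

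$$q^+\in m+\partial H(q),\qquad m^+=\beta m-Gq^+. \tag{10}$$

A *trap* is a nonempty compact set $\Omega\subset V\times W$ each of whose points has a successor in $\operatorname{int}\Omega$.

**Proposition 4** *There is no trap in any of the following cases.*

1. *$\theta\le\theta_1$ and $H=0$.*
2. *$\theta\le\theta_2$, the function $H$ has a continuous piecewise affine gradient, and $\frac\beta2\langle q,(I-M)q\rangle-H(q)$ is convex.*
3. *$\theta\le\theta_3$.*

**Proof** Suppose that $\Omega$ is a trap. In case 1, and whenever $\theta=0$, we have $m^+=(\beta I-G)m$ and so $\|m^+\|\ge\|m\|$. A point of $\Omega$ that maximises $\|m\|$ then has no interior successor. We may therefore assume that $\theta>0$ and treat cases 2 and 3.

Give $W$ the inner product $\langle v,w\rangle_*:=\langle v,G^{-1}w\rangle$, with norm $|\cdot|_*$. Define
$$\Delta:=q^+-q,\qquad v:=\frac{\alpha m-Gq}{\beta},\qquad \mathcal E:=\tfrac12\|q\|^2-H(q)-\langle m,q\rangle+\tfrac\alpha2|m|_*^2 .$$
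A superscript $+$ denotes the value at the successor. From (10),

$$v^+=\alpha m-Gq^+=m^+-m=\beta v-G\Delta. \tag{11}$$

Let $B:=H(q^+)-H(q)-\langle q^+-m,\Delta\rangle$, which is nonnegative by convexity. Updating first $q$ and then $m$ gives

$$\mathcal E^+-\mathcal E=-\tfrac12\|\Delta\|^2-B+(1+\tfrac\alpha2)|v^+|_*^2. \tag{12}$$

*Case 3.* Put $c:=(2+\alpha)/(2\alpha)$ and $\mathcal L:=\mathcal E-\beta c|v|_*^2$. By (11), $v$ is the convex combination of $v^+$ and $G\Delta/\alpha$ with weights $1/\beta$ and $\alpha/\beta$. Hence $\beta|v|_*^2\le|v^+|_*^2+\theta\|\Delta\|^2$, and (12) yields
$$\mathcal L^+-\mathcal L\le-\tfrac12\|\Delta\|^2+c\big(\beta|v|_*^2-|v^+|_*^2\big)\le(c\theta-\tfrac12)\|\Delta\|^2\le0.$$
Thus $\mathcal L$ attains its minimum over $\Omega$ at an interior point. But $\mathcal L$ is strictly concave in $m$, since the coefficient of $|m|_*^2$ is $\frac\alpha2-\frac{c\alpha^2}{\beta}=-\frac{\alpha}{2\beta}$. This is a contradiction.

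*Case 2.* Here (10) defines a continuous piecewise affine map $F$. We show that a trap must contain a stable fixed point, and then that no such point exists.

*(a) A Lyapunov function.* Since $\theta\le\theta_2$,

$$\beta(I-M)\preceq\Lambda:=\beta I-(2+\alpha)\theta M. \tag{13}$$

Bound $H(q'-u)$ from below by the tangent at $q$, and from above by the quadratic model at $q'$ with Hessian $\Lambda$. For all $q,q',u$ this gives

$$H(q')-H(q)-\langle\nabla H(q),q'-q\rangle\ge\langle\nabla H(q')-\nabla H(q),u\rangle-\tfrac12\langle u,\Lambda u\rangle. \tag{14}$$

Note that $\nabla H(q^+)-\nabla H(q)=\Delta^+-v^+$. Define
$$Z:=\langle\Delta-v,\Delta\rangle-\tfrac12\langle\Delta,\Lambda\Delta\rangle,\qquad B':=\langle\Delta^+-v^+,\Delta\rangle-B.$$
Applying (14) to the points $q,q^+$ in both orders, with $u=\pm\Delta^+$, gives $B\ge Z^+$ and $B'\ge Z^+$. With $\nu:=\frac1\alpha-\frac12>0$ we obtain
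$$-B=\nu(B+B')-(1+\nu)B-\nu B'\le\nu\langle\Delta^+-v^+,\Delta\rangle-\tfrac2\alpha Z^+.$$

Now put $c:=(6+\alpha+\alpha^2)/(4\alpha)$ and
$$\mathcal L:=\mathcal E-\tfrac\nu2\|\Delta\|^2+\tfrac2\alpha Z-(c+1+\tfrac\alpha2)|v|_*^2 .$$
By (12), the quantity $\mathcal L^+-\mathcal L+\frac\nu2\|\Delta^+-\Delta\|^2$ is at most
$$\Big[(\nu-\tfrac12)\|\Delta\|^2-\tfrac2\alpha Z\Big]-\nu\langle v^+,\Delta\rangle-c|v^+|_*^2+(c+1+\tfrac\alpha2)|v|_*^2 .$$
Let $w:=G\Delta/\alpha$. The bracket equals $2\langle v,w\rangle_*-(2+\alpha)|w|_*^2$. Also $\langle v^+,\Delta\rangle=\alpha\langle v^+,w\rangle_*$ and $v^+=\beta v-\alpha w$. On expanding, the whole expression equals $-\frac14(2+\alpha)(4+\alpha+\alpha^2)|v-w|_*^2$. Therefore

$$\mathcal L^+\le\mathcal L-\tfrac\nu2\|\Delta^+-\Delta\|^2. \tag{15}$$

If $\mathcal L$ is constant along a bounded orbit, then $\Delta$ is constant, and hence zero. So $q$ and $m=q-\nabla H(q)$ are constant, and the orbit is a fixed point.

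*(b) A stable fixed point.* The set $\Omega$ remains a trap if we add a small constant vector to $F$. After a translation of $m$, the new map again has the form (10), with $H$ changed by a linear function. The images under $\mathrm{id}-F$ of the boundaries of the affine pieces of $F$, and of the pieces on which $\mathrm{id}-F$ is singular, are null sets. Choosing the constant outside them, we may assume that every fixed point is isolated and that $F$ is affine near it.

Let $y^*=(q^*,m^*)$ minimise $\mathcal L$ over $\Omega$. By (a), every such minimiser is a fixed point, and so lies in $\operatorname{int}\Omega$. Near $y^*$, the function $\mathcal L-\mathcal L(y^*)$ is therefore a positive definite quadratic form in $y-y^*$. By (15), nearby orbits stay close to $y^*$. Their limit sets are invariant and carry a constant value of $\mathcal L$, so by (a) they equal $\{y^*\}$. Hence all eigenvalues of $DF(y^*)$ lie in the open unit disc.

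*(c) Counting eigenvalues.* Put $A:=\nabla^2H(q^*)$. The linearisation of (10), extended by the same formulas to $V\times V$, has characteristic polynomial $\det Q(\zeta)$, where
$$Q(\zeta):=(\zeta-\beta)(\zeta I-A)+\zeta G.$$
The subspace $V\times W$ is invariant. By (b), $\det Q$ has at least $\dim V+\dim W$ zeros in the open unit disc, counted with multiplicity.

For a complex unit vector $u$, put $b:=u^*Au\ge0$ and $\mu:=u^*Mu\in[0,1]$. Then
$$\chi_u(\zeta):=u^*Q(\zeta)u=\zeta^2-(\beta+b-\alpha\theta\mu)\zeta+\beta b.$$
If both roots were in the open disc, we would have $\beta b<1$ and $\chi_u(1)=\alpha(b-1+\theta\mu)>0$. By (13), the second inequality gives $b<\beta-(2+\alpha)(1-b)$, that is, $\beta b>1$. So at most one root lies in the open disc.

Now let $Q(\zeta)u=0$ with $|\zeta|<1$. It follows that $\zeta$ is real. The roots of $\chi_u$ have sum at least one, so the other root is at least one, and $\chi_u'(\zeta)<0$.

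By Rellich's theorem [18, Ch. II, §6], the eigenvalues and unit eigenvectors of the symmetric matrix $Q(\zeta)$ can be chosen analytic in the real variable $\zeta$. At a zero in $(-1,1)$, an eigenvalue branch has derivative $\chi_u'(\zeta)<0$. Each branch thus has at most one zero there, and that zero is simple. So $\det Q$ has at most $\dim V$ zeros in the open disc. Since $W\ne\{0\}$, this is a contradiction. □

## 5 Analysis of the perturbed sequence

### 5.1 Consensus up to the critical exponent

In this subsection $0<\varepsilon\le n^{-1/2}$, and the $\xi^k$ are independent and uniform on their cube. Let $\mathcal F_k$ be generated by $\xi^0,\dots,\xi^{k-1}$. Ties in Step 1 may be broken in any $\mathcal F_k$-measurable way. For the analysis we let the iteration continue after agreement, with $g_s^k:=\beta$ if all $D_s^k$ vanish. Let $\mathcal N$ be the event that agreement never occurs.

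We use three standard facts, each of which holds almost surely.

- If nonnegative adapted sequences satisfy $\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k+a_k-b_k$ and $\sum a_k<\infty$, then $Z_k$ converges and $\sum b_k<\infty$ (Robbins–Siegmund [19]).
- A martingale with bounded increments is $o(k)$, and it converges if its conditional variances are summable [20, Ch. 12].
- If $E_k\in\mathcal F_{k+1}$, then infinitely many $E_k$ occur whenever $\sum_k\mathbb P(E_k\mid\mathcal F_k)=\infty$ (Lévy's lemma [20, Ch. 12]).

**Lemma 5** *Almost surely on $\mathcal N$, we have $R^{k+1}/R^k\to\beta$, and there are $\bar z\notin X$ and $\bar\pi>0$ such that*
$$\sigma_k+\|z^k-\bar z\|+\|\pi^k-\bar\pi\|=O(1/R^k).$$

**Proof** *Step 1: the distance to $X$ converges.* We have $\prod_sg_s^k\ge1+\alpha N$, and the perturbations of $\sum_s\log\rho_s^k$ form a martingale with bounded increments. Hence $R^k$ grows at least geometrically, and $\sum_k1/R^k<\infty$.

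Put $e_k:=\sum_s\pi_s^k(D_s^k)^2-d_X(\hat z^k)^2\ge0$. Averaging (5) gives
$$d_X(\hat z^k)^2+e_k+\|\hat z^k-z^k\|^2\le d_X(z^k)^2+2N\Gamma/R^k.$$
The function $d_X^2-\|\cdot\|^2$ is concave. The perturbation of $\hat z^k$ is centred and has second moment at most $\sigma_k^2/3\le\frac23(\|\hat z^k-z^k\|^2+1/R^k)$. Therefore
$$\mathbb E[d_X(z^{k+1})^2\mid\mathcal F_k]\le d_X(z^k)^2-e_k-\tfrac13\|\hat z^k-z^k\|^2+(2N\Gamma+1)/R^k.$$
So $d_X(z^k)$ tends to a limit $r$, and $\sum_k(e_k+\sigma_k^2)<\infty$. In particular $\sum_k\sigma_k\xi^k$ converges.

*Step 2: $r>0$ on $\mathcal N$.* Suppose that $r=0$ and that $D_s^k\ge\frac12$ infinitely often for some $s$. At those iterations $g_s^k\ge1+\alpha(2\operatorname{diam}X)^{-\theta}$, so $\rho_s^k\to\infty$. Then (5) gives $D_s^k\to0$, a contradiction. Thus if $r=0$, all $D_s^k$ are eventually below $\frac12$, and the integer parts agree.

*Step 3: the weights converge.* For large $k$, all $D_s^k$ lie in $[r/2,\operatorname{diam}X]$, and they are at least $d_X(\hat z^k)$. Hence
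$$\sum_s\pi_s^kg_s^k-\min_sg_s^k=O(e_k).$$
Put $u_s^k:=\rho_s^k/\prod_{j<k}\min_tg_t^j$. Each $\log u_s^k$ is the sum of a nondecreasing sequence and a convergent one. Writing $\hat\pi^k$ for the weights of $\hat\rho^k$, we also have
$$\log\frac{\sum_su_s^{k+1}}{\sum_su_s^k}\le O(e_k)+\varepsilon\sigma_k\sum_s\hat\pi_s^k\xi_s^k+\sigma_k^2 .$$
The middle terms are the increments of a convergent martingale, so $\sum_su_s^k$ is bounded. Each $u_s^k$ thus has a finite positive limit, and $\pi^k\to\bar\pi>0$. Now (5) gives $D_s^k\to r$. Hence $g_s^k\to\beta$ and $R^{k+1}/R^k\to\beta$.

*Step 4: the rate.* Suppose that the scenarios disagree at iteration $k+1$. By (5), the squared distances from $z^{k+1}$ to two distinct cross-sections differ by at most $2\Gamma/\min_s\rho_s^{k+1}\le6\Gamma/\min_s\rho_s^k$. Take an integer coordinate in which these cross-sections differ. The difference of the squared distances is affine in that coordinate, with slope at least $2$ in absolute value. A union bound over pairs of cross-sections gives

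$$\mathbb P(\text{disagreement at iteration }k+1\mid\mathcal F_k)\le\frac{C_0}{\varepsilon\sigma_k\min_s\rho_s^k}, \tag{16}$$

where $C_0$ depends only on the instance. By Lévy's lemma, on $\mathcal N$ the right side is below $\frac12$ only finitely often. Thus $\sigma_k=O(1/R^k)$. By (5), also $D_s^k-D_t^k=O(1/R^k)$. The increments of $z^k$ and $\pi^k$ are therefore $O(1/R^k)$, and summing them proves the lemma. □

**Proposition 6** *Suppose that an instance in $\mathcal C_j$ has $\mathbb P(\mathcal N)>0$. Then some system (10) has a trap, with $H$ satisfying the conditions on $H$ in case $j$ of Proposition 4.*

**Proof** Consider a run as in Lemma 5. Call a tuple $a$ *recurrent* if it is an accumulation point of $(x_s^k-\bar z)_s$. Each recurrent tuple gives a deadlock $(\bar z,\bar\pi,a)$, in whose rescaled coordinates the run is bounded. These coordinates depend on the limit $\bar z$, and so on future perturbations. We first remove that dependence.

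*Step 1: finitely many charts.* Take the hyperplanes in fixed inequality descriptions of the $P_i$, together with the hyperplanes $\{\ell_i=\ell_{i'}\}$. Translate them by $-a_s$ for every vector $a_s$ that occurs in some deadlock. By Lemma 2, this is a finite arrangement depending only on the instance. Let $\bar z+L$ be the intersection of its members that contain $\bar z$, with $L=\mathbb R^n$ if there are none. Put $V:=L^\perp$.

Let $a$ be recurrent. The tangent cones of the pieces active at $\bar x_s$ are invariant under translation by $L$, and the gradients of these pieces agree on $L$. Since $\langle a_s,\cdot\rangle\ge0$ on these cones, $a_s\in V$. Hence $\psi_s$ is the sum of a function on $V$ and a linear function on $L$, and problem (8) splits accordingly.

On $V$ define $H:=\sum_s\bar\pi_sH_s$, where
$$H_s(q):=\max_{Y\in V}\ \langle Y,q\rangle-\frac{\|Y\|^2}{2\beta}-\frac{\psi_s(Y)}{\beta\bar\pi_s}.$$
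Each $H_s$ is finite and convex, and the maximisers are subgradients. So the projection $\Pi_V$ of the $q$-coordinate turns every transition of (9) into a transition of (10).

In $\mathcal C_1$ we have $\operatorname{dom}\psi_s=\{0\}$, so $H=0$. In $\mathcal C_2$ each $\psi_s$ is convex and polyhedral. Then $\nabla H_s$ is piecewise affine and $\beta$-Lipschitz, and $H_s$ is constant along $a_s$. Thus $\frac\beta2(\|q\|^2-\langle a_s,q\rangle^2/r^2)-H_s(q)$ is convex. Averaging over $s$ gives the condition in case 2.

The projected coordinates $y=(\Pi_Vq,m)$ of a state depend on the deadlock only through the flat $\bar z+L$ and the tuple $a$. We call such a pair a *chart*. There are finitely many charts. In a given chart, let $y^k$ and $\hat y^k$ be the coordinates of $(z^k,\rho^k)$ and $(\hat z^k,\hat\rho^k)$.

*Step 2: the perturbations fill a neighbourhood.* Apply Lévy's lemma to the events $\{y^{k+1}\in O\}$, for every chart and every ball $O$ in a countable base. This excludes only a null set, so we may fix a run in $\mathcal N$ for which all these conclusions and Lemma 5 hold.

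Take the chart of a recurrent tuple of this run, and put $\hat R^k:=\sum_s\hat\rho^k_s$. By (4), uniformly in $\xi^k$,
$$y^{k+1}=\hat y^k+\varepsilon\sigma_k\hat R^k\Big(\beta^{-1}\Pi_V\xi_0^k,\ \sum_s\bar\pi_s\xi_s^ka_s\Big)+o(1).$$
The factor $\sigma_k\hat R^k$ is bounded and eventually at least one. The linear map in parentheses is onto $V\times W$. Hence there is $\delta>0$ such that
$$\limsup_k\mathbb P(y^{k+1}\in O\mid\mathcal F_k)>0$$
for every open ball $O$ that meets the $\delta$-neighbourhood of an accumulation point of $(\hat y^k)$. Let $\Omega$ be the set of accumulation points of $(y^k)$, which is nonempty and compact. We conclude that every accumulation point of $(\hat y^k)$ lies in $\operatorname{int}\Omega$.

*Step 3: only one tuple is recurrent.* Let $q$ be an accumulation point of $\Pi_Vq^k$, and let $a'$ be a limit of $(x_s^k-\bar z)_s$ along the same subsequence. Let $a$ be any recurrent tuple. Compare $x_s^k$ with $\bar z+a_s$ in Step 1 of the algorithm. Using $\|x_s^k-\bar z\|\ge r$ and the lower semicontinuity of $\phi_s$, we get

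$$\phi_s(\bar z+a_s')-\beta\bar\pi_s\langle a_s',q\rangle\le\phi_s(\bar z+a_s)-\beta\bar\pi_s\langle a_s,q\rangle. \tag{17}$$

On summing over $s$, the linear terms vanish. Every recurrent tuple can play the role of $a'$ for some $q$, so $\sum_s\phi_s(\bar z+a_s)$ is the same for all of them. Each inequality (17) is therefore an equality.

For a fixed $s$, the right side of (17) is thus independent of the recurrent tuple $a$ at every accumulation point $q$. By Step 2, these points form a set with nonempty interior in $V$. Since $a_s\in V$, the recurrent tuple is unique.

It follows that $x_s^k$ eventually lies in the cross-section of $\bar x_s$. By Lemma 3, each point of $\Omega$ has a successor that is an accumulation point of $(\hat y^k)$. By Step 2, $\Omega$ is a trap. □

Propositions 4 and 6 together give our first main result.

**Theorem 7** *Let Assumption 1 hold, let $j\in\{1,2,3\}$, and let $\theta\le\theta_j$. Take any instance in $\mathcal C_j$, any starting state and any $\varepsilon\in(0,n^{-1/2}]$. Then Algorithm 1, with independent uniform perturbations and any non-anticipating choice of minimisers, stops almost surely.*

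**Remark 2** Steps 1–3 of the proof of Lemma 5 also hold for $\varepsilon=0$, and then each $u_s^k$ is nondecreasing. So on every non-terminating unperturbed run, the weights have finite total variation and a positive limit. This behaviour is a hypothesis in [9, Assumption 29(5c)].

### 5.2 Stable disagreement above the critical exponent

**Definition 4** Algorithm 1 *fails robustly* on an instance if there are $\varepsilon_0>0$ and a nonempty open set of starting states from which it never stops, for every $\varepsilon\in[0,\varepsilon_0]$, every sequence $(\xi^k)$ and every choice of minimisers.

**Lemma 8** *Suppose that the rescaled map of a deadlock satisfies $F(\Omega)\subset\operatorname{int}\Omega$ for a nonempty compact set $\Omega\subset\mathbb R^n\times W$. Suppose also that, for each $s$ and every $x\in X$ outside the cross-section of $\bar x_s$,*

$$\phi_s(x)>\phi_s(\bar x_s)+\beta\operatorname{diam}(X)\max_{(q,m)\in\Omega}\|q\|. \tag{18}$$

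*Then Algorithm 1 fails robustly.*

**Proof** Consider states with $(q,m)\in\Omega$, $\|\pi-\bar\pi\|\le\delta$ and $R\ge1/\delta$. For $x\in X$ we have $\|x-\bar z\|\ge r$, so
$$\tfrac12\rho_s\big(\|\bar x_s-z\|^2-\|x-z\|^2\big)\le\rho_s\langle x-\bar x_s,z-\bar z\rangle\le\beta\operatorname{diam}(X)\|q\|.$$
By (18), each scenario stays in its own cross-section, and the algorithm does not stop at such a state.

Apply Lemma 3 to sequences of such states with $\delta\to0$. By compactness, for small $\delta$ the quantities $R\sigma$ and $R|g_s-\beta|$ are uniformly bounded. Likewise, the coordinates of $(\hat z,\hat\rho)$ stay a fixed positive distance from the complement of $\Omega$. The perturbation moves these coordinates by $O(\varepsilon)$. For small $\delta$ and $\varepsilon$, the next state therefore has coordinates in $\Omega$, total penalty at least $(1+\frac\alpha2)R$, and weights within $O(1/R)$ of $\pi$.

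The changes in the weights are dominated by a geometric series. So the argument repeats forever from any state with $(q,m)\in\operatorname{int}\Omega$, $\|\pi-\bar\pi\|<\delta/2$ and $R$ large enough. These states form an open set. It is nonempty, because any $m\in W$ is obtained by adding a fixed vector to a large multiple of $\bar\pi$. □

We obtain such sets $\Omega$ from a model system. Let $U:=\mathbb R^d\times\mathbb R^2$, with points $u=(u_1,\dots,u_d,w)$, and let $U_i:=\{u\in U\mid u_i=0\}$. Take positive numbers $\mu_1,\dots,\mu_d$ with sum one. Take convex functions $H_i:U_i\to\mathbb R$, regarded as functions on $U$ that do not depend on $u_i$. Put $H:=\sum_i\mu_iH_i$ and $M_0:=\operatorname{diag}(\mu_1,\dots,\mu_d,0,0)$. For $m\in\mathbb R^d\times\{0\}$ define

$$F_0(u,m):=(u^+,\ \beta m-\alpha\theta M_0u^+),\qquad u^+:=m+\nabla H(u). \tag{19}$$

**Lemma 9** *Let $\theta_3<\theta\le1$. There are $d\ge2$, weights $\mu_i$ and strongly convex functions $H_i$ for which $F_0$ has a periodic orbit with two properties. Each $H_i$ is quadratic near each point of the orbit, and the product of the Jacobians over one period has spectral radius below one. If $\theta>\theta_2$, each $H_i$ can also be taken to have a $\beta$-Lipschitz gradient.*

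**Proof** See Appendix A. □

**Theorem 10** *Let $0<\alpha\le1$, let $j\in\{1,2,3\}$, and let $\theta>\theta_j$. Then Algorithm 1 fails robustly on some instance in $\mathcal C_j$ that satisfies Assumption 1 and whose integer variables are all binary.*

**Proof** We first note which data can be realised. Suppose that $X$ is a finite union of polytopes, each lying over a different vertex of a binary cube. Then $X$ is the set of mixed-integer points of its convex hull. A cost that is convex and polyhedral on each cross-section is realised with one continuous recourse variable, by taking the convex hull of its truncated epigraph. Any cost of the form (2) is realised with additional binary recourse variables that select the piece.

Given $d$, let $h_1,\dots,h_d$ be distinct rows of the Sylvester–Hadamard matrix of order $2^d$. They are orthogonal vectors with entries $\pm1$. We use $N=2d$ scenarios $s=(i,\pm)$, and give scenario $s$ its own cross-section over the binary vector $\frac12(\mathbf 1\pm h_i)$. On all other cross-sections, $\phi_s$ is a constant, chosen last so that (18) holds. This choice does not affect $F$. By Lemma 8, it remains to find $\Omega$.

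*The case $\theta>1$.* Take no continuous first-stage variables, and put $d:=\lceil\theta\rceil-1$, so that $1<\theta/d\le2$. The point $\bar z=\frac12\mathbf 1$ with equal weights gives a deadlock, and
$$F(q,m)=\big(m,\ (\beta-\alpha\theta/d)m\big).$$
The factor $\beta-\alpha\theta/d$ lies in $[0,1)$, so $\Omega:=\{\|q\|\le2,\ \|m\|\le1\}$ works. This instance lies in all three classes.

*The case $\theta_j<\theta\le1$, with $j\in\{2,3\}$.* Take the model of Lemma 9. Its stable orbit has a compact neighbourhood $\Omega_0$ on which every $H_i$ is smooth and for which $F_0(\Omega_0)\subset\operatorname{int}\Omega_0$.

The continuous first-stage variables range over $U\times\mathbb R^N$. For a large constant $C$ and $s=(i,\pm)$, put
$$\bar z:=(\tfrac12\mathbf 1,0,0),\qquad a_s:=\pm(\tfrac12h_i,\ Ce_i,\ 0),\qquad\bar\pi_s:=\mu_i/2.$$
Let $E_i\subset U_i$ be a cube containing $\nabla H_i(u)$ for all $(u,m)\in\Omega_0$. The conjugate $H_i^*$ is finite and continuous on $U_i$. Choose a continuous piecewise affine function $\varphi_i$ on $E_i$ that is within $1/C$ of $\beta H_i^*-\frac12\|\cdot\|^2$. If $\nabla H_i$ is $\beta$-Lipschitz, the latter function is convex, and we take $\varphi_i$ convex.

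The cross-section of scenario $s$, and its cost there, are
$$x=\bar x_s+\tau\,(0,\eta,Ce_s),\qquad\phi_s(x):=\bar\pi_s\tau\big[\varphi_i(\eta)-(1-\beta\bar\pi_s)C^2\big],\qquad\eta\in E_i,\ \ 0\le\tau\le1.$$
This cost is a perspective function. It is piecewise linear, and it is convex when $\varphi_i$ is convex. So the instance lies in $\mathcal C_j$. The cross-section is contained in $\bar x_s+a_s^\perp$, and all $a_s$ have the same length. Hence $(\bar z,\bar\pi,a)$ is a deadlock.

Write $q=(q_{\mathcal I},u,t)$ and $t_s=\bar\pi_sC+t_s'$. A vector $m\in W$ is determined by its component $m_U\in\mathbb R^d\times\{0\}$. Define
$$\Omega:=\{(q,m)\mid(u,m_U)\in\Omega_0,\ \ \|q_{\mathcal I}\|\le1,\ \ |t_s'|\le1\text{ for all }s\}.$$
Up to a positive factor and an additive constant, problem (8) is
$$\min_{\tau\ge0,\ \eta\in E_i}\ \tau\varphi_i(\eta)+\tfrac12\|\tau\eta-\beta u\|^2+\tfrac12\big(C(\tau-1)-\beta t_s'\big)^2 .$$
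Minimising in $\tau$ gives $C(\tau-1)=\beta t_s'+O(1/C)$, uniformly on $\Omega$. Hence $\eta$ minimises $H_i^*(\eta)-\langle\eta,u\rangle$ over $E_i$ up to an error $O(1/C)$. The unique exact minimiser is $\nabla H_i(u)$. By compactness, $\tau\eta\to\nabla H_i(u)$ uniformly as $C\to\infty$.

We can now check each component of $F$ on $\Omega$.

- The new value of $t_s'$ is $\beta\bar\pi_st_s'+O(1/C)$, and $\beta\bar\pi_s<1$.
- The new value of $q_{\mathcal I}$ is the integer-coordinate part of $m$, which is $O(1/C)$.
- Since $M\to\operatorname{diag}(0,M_0,0)$, the new value of $(u,m_U)$ is $F_0(u,m_U)+o(1)$.

Thus $F(\Omega)\subset\operatorname{int}\Omega$ for large $C$. □

## 6 Two small instances with the published parameters

Both examples use $\alpha=0.1$ and $\theta=1$, as in [9].

**Example 1** We use the feasible sets of [9, Example 1] with different costs. Let $x\in\{0,1\}$ and $y\in[0,1]$. Scenario 1 requires $x\le y$, and scenario 2 requires $1-x\le y$. The cost is $2x+10y$, and $p_1\in[0.1,0.9]$ is arbitrary.

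Run the Penalty Only variant of [9, Algorithm 3] with its own initialisation. The initial scenario solutions are $x_1=0$ and $x_2=1$, the coordinate weight is $1$, and
$$z^0=p_2,\qquad\rho^0=(p_1,p_2),\qquad\lambda_2=-\lambda_1=p_1p_2.$$
Changing its decision costs scenario 1 the amount $p_1(12-p_2)$ and scenario 2 the amount $p_2(8-p_1)$. Both exceed $0.7$. The change saves at most $\rho_s^k|z^k-\frac12|$ in penalty, which is at most $0.4$ for $k=0$.

While the scenarios disagree, (3) adds the same amount $2\alpha\rho_1\rho_2/R$ to both penalties. So $\rho_1-\rho_2$ is conserved, and $z^{k+1}-\frac12=(p_2-p_1)/(2R^k)$. Since $\rho_s^{k+1}\le R^k$, the saving never exceeds $|p_1-p_2|/2\le0.4$.

The scenarios therefore never agree, and $z^k\to\frac12$. For a whole interval of probabilities, the penalty rule steers the iterates to the exceptional point of [9, Example 2]. Since $\theta=\theta_1$, Theorem 7 shows that random perturbations, however small, break this deadlock almost surely.

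**Example 2** With continuous first-stage variables, small perturbations no longer suffice. Take two binary and two continuous variables, and let $h_1=(1,1)$ and $h_2=(1,-1)$. Over the binary vector $\frac12(\mathbf 1\pm h_i)$, place the side $\{u_i=\pm3\}$ of the square $[-3,3]^2$. Each of four scenarios has cost zero on its own side and a large constant cost on the others.

The centre $\bar z=(\frac12,\frac12,0,0)$ with equal weights gives a deadlock, and its rescaled map is linear. The coordinates $q_{\mathcal I}$ do not feed back. In each continuous coordinate, the pair $(q_i,m_i)$ is multiplied by
$$\begin{pmatrix}11/20&1\\-99/3800&21/20\end{pmatrix}.$$
The eigenvalues are approximately $0.991$ and $0.609$. A suitable ellipsoid therefore satisfies the hypothesis of Lemma 8, and Algorithm 1 fails robustly.

## 7 Conclusions

Raising penalties fastest for the most distant scenarios can make their disagreement stable. For frozen multipliers and a Euclidean penalty, we have determined exactly how much of this feedback is compatible with a guarantee of consensus under the small perturbations (4). The exponent $\theta=\frac12$ is safe for every $\alpha\in(0,1]$ if the first stage is pure integer or the recourse is continuous. For general instances the feedback must vanish as $\alpha\to0$.

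Theorem 10 is a worst-case statement about open sets of starting states, and does not estimate how often benchmark instances are affected. We have not treated active multiplier updates, or a penalty norm that differs from the norm in (3). We also do not know whether Theorem 7 remains true when the step length is removed from $\sigma_k$.

## Appendix A: Proof of Lemma 9

### A.1 Prescribing the Jacobians

Suppose that $F_0$ has an orbit of period $J$ whose $w$-coordinates are distinct. Suppose also that each $H_i$ is strongly convex, and quadratic near each orbit point. The orbit points then have distinct projections on every $U_i$.

We may replace the Hessian $A_0$ of $H_i$ at such a point $u^0$ by any positive definite matrix $A_1$, without changing the gradient there. To do so, add
$$\tfrac12\chi\big(\delta\log\|u-u^0\|\big)\,\langle u-u^0,(A_1-A_0)(u-u^0)\rangle,\qquad u\in U_i.$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,-2]$, and vanishes on $[-1,\infty)$. The change is confined to a ball of radius $e^{-1/\delta}$. On that ball the Hessian is $(1-\chi)A_0+\chi A_1+O(\delta)$. For small $\delta$ this preserves strong convexity. It also preserves the bound $\nabla^2H_i\prec\beta I$ if $A_0,A_1\prec\beta I$.

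We choose diagonal Hessians. At each orbit point, the $i$-th diagonal entry $b$ of $\nabla^2H$ can then be any number in $(0,\infty)$. In the Lipschitz case it can be any number in $(0,\beta(1-\mu_i))$. We make the entries for $w$ small, so that $w$ contracts. The rest of the Jacobian of (19) splits into blocks acting on $(u_i,m_i)$:
$$T_\kappa(b):=\begin{pmatrix}b&1\\-\kappa b&\beta-\kappa\end{pmatrix},\qquad\kappa:=\alpha\theta\mu_i.$$
For each $i$ we need $J$ values of $b$ for which the product of these blocks has spectral radius below one. By continuity, we may also use the finite endpoints of the allowed intervals. Note that $T_\kappa(0)$ sends $(u_i,m_i)$ to $m_i(1,\beta-\kappa)$.

### A.2 The case $\theta>\theta_3$

With $b:=(\beta-\kappa)^2/\kappa$ we have $T_\kappa(0)T_\kappa(b)T_\kappa(0)=0$. So any orbit as in A.1 with $J\ge3$ can be made stable, and we need only construct one.

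Take $d=2$. Choose $\mu_1<1$ so that $h:=\theta\mu_1$ lies strictly between $\alpha/(2+\alpha)$ and $\alpha/\beta$. Put
$$f(\zeta):=\zeta-\frac{\alpha h\zeta}{\beta-\zeta}.$$
Then $f(1)=1-h$ and $f'(1)=1-h\beta/\alpha$. Our choice of $h$ gives

$$0<f'(1)<\tfrac12f(1). \tag{A1}$$

Let $\omega:=2\pi/J$, $\zeta:=e^{\mathrm i\omega}$ and $\gamma(t):=(\cos t,\ \delta\cos t,\ \delta\sin t)$, where $\delta>0$ is fixed below. The proposed orbit is
$$(u_1^k,w^k)=\gamma(\omega k),\qquad m_1^k=\operatorname{Re}\frac{\alpha h\zeta^{k+1}}{\beta-\zeta},\qquad u_2^k=m_2^k=0.$$
It satisfies the equation for $m$ in (19). Put $\mu_1H_1:=\frac14(u_2^2+\|w\|^2)$. The equation for $u$ then holds provided that, for $t\in\omega\mathbb Z$, the gradient of $\mu_2H_2$ at $\gamma(t)$ is $g(t):=A\gamma(t)+\omega B\gamma'(t)$, where
$$A:=\operatorname{diag}\big(\operatorname{Re}f(\zeta),\ \cos\omega-\tfrac12,\ \cos\omega-\tfrac12\big),\qquad B:=\omega^{-1}\operatorname{diag}\big(\operatorname{Im}f(\zeta),\ \sin\omega,\ \sin\omega\big).$$

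As $\omega\to0$, the matrix $A$ tends to a positive definite limit, and
$$c:=\frac{\int_0^{2\pi}\langle\gamma',B\gamma'\rangle}{\int_0^{2\pi}\langle\gamma',A\gamma'\rangle}\ \longrightarrow\ \frac{f'(1)+2\delta^2}{f(1)+\delta^2}.$$
By (A1), we can fix $\delta$ so that this limit lies in $(0,\frac12)$. The function
$$\Phi(t):=\tfrac12\langle\gamma(t),A\gamma(t)\rangle+\omega\int_0^t\langle\gamma',(B-cA)\gamma'\rangle$$
is $2\pi$-periodic by the definition of $c$.

For $\omega\le|\tau|\le\pi$, put $v:=\gamma(t+\tau)-\gamma(t)$. Taylor expansion gives, uniformly in $t$ and $\tau$,
$$\begin{aligned}
\Phi(t+\tau)-\Phi(t)-\langle g(t),v\rangle&=\tfrac12\langle v,Av\rangle-c\,\omega\tau\langle\gamma'(t),A\gamma'(t)\rangle+O(\omega\tau^2)\\
&=\Big(\frac12-\frac{c\,\omega}\tau\Big)\langle v,Av\rangle+O(\omega\tau^2).
\end{aligned}$$
Since $\|v\|\ge2\delta|\tau|/\pi$, this is strictly positive when $J$ is large. For small $\eta>0$ define
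$$\mu_2H_2(x):=\max_{t\in\omega\mathbb Z}\ \Phi(t)+\langle g(t),x-\gamma(t)\rangle+\eta\|x-\gamma(t)\|^2 .$$
This function is strongly convex. By the strict inequalities just proved, it coincides near each $\gamma(t)$ with the quadratic indexed by $t$. It therefore has the required gradients.

### A.3 The case $\theta>\theta_2$, with Lipschitz gradients

For $\omega:=2\pi/J$, define the weights by
$$\alpha\theta\mu_1=\beta+\beta^{-1}-2\cos\omega,\qquad\mu_2=\dots=\mu_d=\frac{1-\mu_1}{d-1}.$$
As $J\to\infty$ we have $\mu_1\to\alpha/(\beta\theta)$. The condition $\theta>\theta_2$ says exactly that this limit is below $1-\beta^{-2}$. So for large $J$ the value $b=1/\beta$ is allowed in block 1. With this value, the block has determinant $1$ and trace $2\cos\omega$, and hence eigenvalues $e^{\pm\mathrm i\omega}$.

*The orbit.* Start with diagonal quadratic forms $H_i$ whose Hessians lie strictly between $0$ and $\beta I$, chosen so that $b=1/\beta$ in block 1. Then $F_0$ has an orbit of period $J$ with $u_1^k=\cos(\omega k+t_0)$ and with all coordinates outside block 1 equal to zero. Choose $t_0$ so that the $J$ values $u_1^k$ are distinct.

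Now replace $w^k=0$ by $w^k=\delta(\cos\omega k,\sin\omega k)$. This creates errors of size $O(\delta)$, in the equation for $w$ only. We remove them by adding $\sum_k\chi_k(u)\langle c_k,w-w^k\rangle$ to $H_2$, with suitable $c_k=O(\delta)$. Here the $\chi_k$ are fixed smooth bump functions on $U_2$, with disjoint compact supports, equal to one near the original orbit points. For small $\delta$ the Hessian bounds are preserved, and A.1 applies.

*Block 1.* Use a constant value of $b$ slightly below $1/\beta$. The eigenvalues remain non-real and have modulus $\sqrt{\beta b}<1$.

*Blocks $i\ge2$.* Put $\bar b:=\beta(1-\mu_i)$. The matrix $T_\kappa(\bar b)$ has non-real eigenvalues when
$$\alpha\theta\mu_i>\beta\big(1-\sqrt{1-\mu_i}\big)^2 .$$
This holds for small $\mu_i$. Fix $d$ so large that it holds at the limiting value of $\mu_1$. At that value, the second component of $T_\kappa(\bar b)^l(1,\beta-\kappa)^\top$ oscillates with $l$, and so is negative for some $l$. Fix this $l$. The component remains negative for all large $J$, and we take $J\ge l+2$.

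With $0$ in place of $\bar b$, the same component equals $(\beta-\kappa)^{l+1}>0$. It therefore vanishes for some $b\in(0,\bar b)$, and then
$$T_\kappa(0)\,T_\kappa(b)^l\,T_\kappa(0)=0.$$
All blocks can thus be made stable. □

## References

1. Rockafellar, R.T., Wets, R.J.-B.: Scenarios and policy aggregation in optimization under uncertainty. Math. Oper. Res. **16**, 119–147 (1991)
2. Watson, J.-P., Woodruff, D.L.: Progressive hedging innovations for a class of stochastic mixed-integer resource allocation problems. Comput. Manag. Sci. **8**, 355–370 (2011)
3. Boland, N., Christiansen, J., Dandurand, B., Eberhard, A., Linderoth, J., Luedtke, J., Oliveira, F.: Combining progressive hedging with a Frank–Wolfe method to compute Lagrangian dual bounds in stochastic mixed-integer programming. SIAM J. Optim. **28**, 1312–1336 (2018)
4. Barnett, J., Watson, J.-P., Woodruff, D.L.: BBPH: Using progressive hedging within branch and bound to solve multi-stage stochastic mixed integer programs. Oper. Res. Lett. **45**, 34–39 (2017)
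5. Sun, K., Sun, M., Yin, W.: Decomposition methods for global solutions of mixed-integer linear programs. arXiv:2102.11980
6. Geißler, B., Morsi, A., Schewe, L., Schmidt, M.: Penalty alternating direction methods for mixed-integer optimization: a new view on feasibility pumps. SIAM J. Optim. **27**, 1611–1636 (2017)
7. Oliveira, F., Christiansen, J., Dandurand, B., Eberhard, A.: Combining penalty-based and Gauss–Seidel methods for solving stochastic mixed-integer problems. Int. Trans. Oper. Res. **27**, 494–524 (2020)
8. Dey, S.S., Iroume, A., Molinaro, M., Salvagnin, D.: Improving the randomization step in feasibility pump. arXiv:1609.08121
9. Christiansen, J., Dandurand, B., Eberhard, A., Oliveira, F.: A study of progressive hedging for stochastic integer programming. Comput. Optim. Appl. **86**, 989–1034 (2023)
10. Lawson, C.L.: Contributions to the theory of linear least maximum approximation. PhD thesis, University of California, Los Angeles (1961)
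11. Zhang, L.-H., Han, S.: A convergence analysis of Lawson's iteration for computing polynomial and rational minimax approximations. arXiv:2401.00778
12. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)
13. Ruelle, D.: Small random perturbations of dynamical systems and the definition of attractors. Commun. Math. Phys. **82**, 137–151 (1981)
14. Pemantle, R.: Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. **18**, 698–712 (1990)
15. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
16. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
17. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291
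18. Kato, T.: Perturbation Theory for Linear Operators, 2nd edn. Springer, Berlin (1976)
19. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi, J.S. (ed.) Optimizing Methods in Statistics, pp. 233–257. Academic Press, New York (1971)
20. Williams, D.: Probability with Martingales. Cambridge University Press, Cambridge (1991)
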